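# Lemke's Method—the Graphs That Nondegenerate Homotopies Can Produce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a matrix $\mathbf M$ and vectors $\mathbf q$ and $\mathbf d$ of order $n$, consider the linear complementarity problems $\mathrm{LCP}(\mathbf q+\vartheta\mathbf d,\mathbf M)$ for all real $\vartheta$. Broyden showed, under a nondegeneracy condition on $\mathbf M$ and $\mathbf d$, that their solutions form a graph whose nodes are the degenerate solutions and have even valency. Under the same condition we determine exactly which graphs occur, up to subdivision of arcs by simply degenerate nodes. Take a finite graph, possibly with unbounded arcs, with $\vartheta$ strictly monotone on each arc, and prescribe at each node the value of $\vartheta$ and the number $k$ of degenerate indices. The graph occurs if and only if every valency is even, is at most $2^k$, and equals 2 when $k=1$. If there are $N$ nodes and arcs and $k\leqslant K$ throughout, order $O(\sqrt N+K)$ suffices. Order $O((N\log N)^{1/3}+K)$ suffices if only the ordering of the nodal values is prescribed. Both bounds are best possible in the worst case, apart from constant factors, and the graphs of order $n$ have $2^{\Theta(n^3)}$ homeomorphism types.

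## 1. INTRODUCTION

For a real $n\times n$ matrix $\mathbf M$ and an $n$-vector $\mathbf q$, the *linear complementarity problem* $\mathrm{LCP}(\mathbf q,\mathbf M)$ asks for $\mathbf x$ satisfying

$$\mathbf w=\mathbf M\mathbf x+\mathbf q,\qquad \mathbf x\geqslant\mathbf 0,\quad \mathbf w\geqslant\mathbf 0,\quad \mathbf x^T\mathbf w=0. \tag{1}$$

Lemke's algorithm [11] embeds this problem in the homotopy $\mathrm{LCP}(\mathbf q+\vartheta\mathbf d,\mathbf M)$ and follows a path of solutions from large $\vartheta$ towards $\vartheta=0$. What it can find therefore depends on the shape of the set of all solutions of the homotopy.

Broyden [2] proved that, for nondegenerate homotopies, this set is a graph. His principal theorem identifies the arcs that leave a node in the two directions of $\vartheta$ with the solutions of two auxiliary problems $\mathrm{LCP}(\pm\mathbf h,\mathbf G)$. From it he recovered the parity theorem of Murty [13]. He also remarked, without giving a construction, that any even number of arcs may meet at a node and that closed loops are not excluded. Stewart [15] later obtained a formula for the topological index of a degenerate solution.

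These theorems give properties that a solution graph must have. In the other direction, Murty [14] constructed paths of exponential length, and Castaños, Miranda-Villatoro, and Franci [3, 12] introduced an equivalence of LCPs with which to classify and design particular bifurcation diagrams. Goldberg, Papadimitriou, and Savani [8] encoded computations in the path followed by a homotopy method. We know of no earlier result that prescribes an arbitrary solution graph in its entirety, or that estimates the order of matrix needed to do so.

We strengthen Broyden's description to a necessary and sufficient condition (Theorem 2). Apart from subdivision of arcs, the only restrictions concern the valency and degeneracy of each node separately. We also find, to within constant factors, the order needed in the worst case, which is far smaller than the number of nodes (Theorems 2 and 6). The main difficulty is that multiply degenerate nodes are destroyed by general perturbations, while perturbation is the natural way to satisfy Broyden's hypothesis. There may be many more such nodes than elements of $\mathbf M$, so they cannot be repaired one at a time. We place them all in a hyperplane, and show that perturbations which preserve them there are enough to make the homotopy nondegenerate.

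Several of our tools are borrowed. The passage from piecewise linear equations to LCPs is standard [5, 9], and steering a path by stored addresses is familiar from complexity theory [8, 10]. The folding map of Lemma 3 is of the kind used by Telgarsky [16]. Lemma 4 adapts methods of digit extraction and storage from the theory of neural networks [1, 17, 19]. The upper bound in Theorem 5 follows the method by which Foniok, Gärtner, Klaus, and Sprecher [6] counted the cube orientations arising from P-matrices.

NOTE. Solutions of a homotopy are regarded throughout as pairs $(\mathbf x,\vartheta)$. We write $u^+=\max(u,0)$. The constants implied by $O$, $\Omega$, and $\Theta$ in the theorems are absolute.

## 2. DIAGRAMS AND PIECEWISE LINEAR CIRCUITS

For $\alpha\subseteq\{1,\dots,n\}$, let $\mathbf C_\alpha$ be the matrix whose $i$th column is that of $-\mathbf M$ if $i\in\alpha$ and that of $\mathbf I$ otherwise. As in [2], both $\mathrm{LCP}(\mathbf d,\mathbf M)$ and the homotopy are called *nondegenerate* if every principal submatrix $\mathbf M_{\alpha\alpha}$ is nonsingular and no $\mathbf M_{\alpha\alpha}^{-1}\mathbf d_\alpha$ has a zero element. Equivalently,

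$$\text{every }\mathbf C_\alpha\text{ is nonsingular and no }\mathbf C_\alpha^{-1}\mathbf d\text{ has a zero element.} \tag{2}$$

The equivalence follows from Cramer's rule, since the numerator of the $i$th element does not depend on whether $i\in\alpha$.

The solutions of a nondegenerate homotopy are given by those vectors $\mathbf C_\alpha^{-1}(\mathbf q+\vartheta\mathbf d)$ that are nonnegative. Each such vector is positive on an open interval of $\vartheta$ which, if nonempty, gives an *arc*. The remaining solutions are the *nodes*, and by (2) there are finitely many. The *degeneracy* of a node is the number of indices with $x_i=w_i=0$, and its *valency* is the number of arcs that end there. The arcs and nodes make up the *solution graph*.

THEOREM 1 (Broyden [2, Theorems 1–6 and 8]). *For each node of degeneracy $k$ of a nondegenerate homotopy there is a nondegenerate $\mathrm{LCP}(\mathbf h,\mathbf G)$ of order $k$ with the following property. The arcs leaving the node with $\vartheta$ increasing correspond one to one to the solutions of $\mathrm{LCP}(\mathbf h,\mathbf G)$, and those with $\vartheta$ decreasing to the solutions of $\mathrm{LCP}(-\mathbf h,\mathbf G)$. The valency is even.*

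Two further restrictions are elementary.

LEMMA 1. *The valency $v$ of such a node satisfies $v\leqslant2^k$, and $v=2$ if $k=1$.*

*Proof.* For each of the $2^k$ complementary matrices $\mathbf C$ of $\mathbf G$, at most one of $\pm\mathbf C^{-1}\mathbf h$ is nonnegative. If $k=1$, exactly one is. ∎

DEFINITION. A *diagram* consists of finitely many nodes and arcs. Each node $i$ has a real value $\vartheta_i$ and an integer degeneracy $k_i\geqslant1$. Each arc is a copy of a nonempty open interval of the $\vartheta$-axis, and each of its finite ends is attached to a node having that value. The diagram is *admissible* if every valency $v_i$ is even, $v_i\leqslant2^{k_i}$, and $v_i=2$ whenever $k_i=1$.

DEFINITION. A homotopy *realizes* a diagram if there is a homeomorphism of the diagram onto the whole solution graph that preserves $\vartheta$ and takes each node to a node of the same degeneracy, and if all other nodes of the solution graph have degeneracy 1.

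The additional nodes merely subdivide arcs. They must be allowed, because two arcs that meet at a node of degeneracy 1 determine that node. Thus even a loop with two simply degenerate turning points needs further nodes.

We shall construct homotopies from *circuits*. A circuit with input $\mathbf y$ is a sequence of *units* $x_l=u_l^+$, in which the *argument* $u_l$ is an affine function of $\mathbf y,x_1,\dots,x_{l-1}$. Its output $\Phi(\mathbf y)$ is an affine function of $\mathbf y$ and all the $x_l$. The operations

$$|X|=2X^+-X,\qquad \max(X,Y)=X+(Y-X)^+,\qquad \min(X,Y)=X-(X-Y)^+$$

cost one unit each and are always performed in this way.

Given a set $\alpha$ of units, put $x_l=u_l$ for $l\in\alpha$ and $x_l=0$ otherwise. The output then becomes an affine function of $\mathbf y$, with Jacobian $\mathbf J_\alpha$, say. We call $\alpha$ *compatible* with $\mathbf y$ if it contains every unit whose argument at $\mathbf y$ is positive and none whose argument is negative. The corresponding $\mathbf J_\alpha$ are the *formal Jacobians* at $\mathbf y$. When they are square and all their convex combinations are nonsingular, $\mathbf y$ is a *regular point*.

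Formal Jacobians obey the chain rule. A subcircuit in which no argument vanishes contributes its ordinary derivative. If $X>Y$ at $\mathbf y$, then $\max(X,Y)$ has the same formal derivatives as $X$, whatever happens in the computation of $Y$.

The next lemma is a form of Clarke's inverse function theorem [4].

LEMMA 2. *A regular point $\mathbf y_0$ of $\Phi$ is the center of a ball on which $\Phi$, and every circuit obtained by a sufficiently small change in its coefficients, is injective.*

*Proof.* If the ball and the change are small, a set compatible with some point of the ball for the new circuit $\Phi'$ is compatible with $\mathbf y_0$ for $\Phi$. Integration along a segment in the ball gives $\Phi'(\mathbf y_1)-\Phi'(\mathbf y_2)=\mathbf J(\mathbf y_1-\mathbf y_2)$, where $\mathbf J$ is close to the convex hull of the formal Jacobians of $\Phi$ at $\mathbf y_0$. That hull is a compact set of nonsingular matrices, so $\mathbf J$ is nonsingular. ∎

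Nodes will be produced by the folding maps

$$S_0(r,t)=r,\qquad S_l(r,t)=S_{l-1}\bigl(|r|-2^{l-1}t,\;t\bigr).$$

The map $S_l$ uses $l$ units.

LEMMA 3. *Let $l\geqslant1$. The only zero of $S_l$ with $t\leqslant0$ is $r=t=0$. For fixed $t>0$, its zeros are $r=jt$ with $j$ odd and $|j|<2^l$, and $|S_l|$ is the distance to the nearest of them. Moreover, $S_l$ has slope $\pm1$ in $r$ and is positive for large $r$, and an argument can vanish only when $r$ is an even multiple of $t$.*

*Proof.* The first statement follows from $S_l\geqslant-t$ and $S_l(r,0)=|r|$. The others are clear for $S_1=|r|-t$. They follow for $l\geqslant2$ by induction, since $S_l$ is even in $r$ and, for $r\geqslant0$, is the translate of $S_{l-1}$ by the even multiple $2^{l-1}t$. ∎

For an integer $m\geqslant0$, choose the least $l\geqslant1$ with $2^l\geqslant2m$ and put

$$D_m(p,t)=\max\bigl\{|S_l(p,t)|,\ t-p,\ p-(2m-1)t\bigr\}.$$

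Let $t\geqslant1$. By Lemma 3, $D_m\leqslant\frac18$ implies that $p$ is within $\frac18$ of one of $t,3t,\dots,(2m-1)t$, and $D_m=0$ at these points.

We also need to store tables in few units.

LEMMA 4. *Let $N\geqslant2$, let $c_0,\dots,c_{N-1}$ be real, and let $\xi$ range over a given bounded open interval. There are circuits that perform the following tasks for all integers $0\leqslant j<N$, and in which no argument vanishes at the inputs specified.*

(a) *Given $(p,t)$ with $|p-jt|<\frac14$ and $1\leqslant t<6$, compute the binary digits of $j$, using $O(\log N)$ units.*

(b) *Given $(p,\xi)$ with $|p-j|<\frac14$, compute $c_j\xi$, using $O(\sqrt N)$ units.*

(c) *Do the same using $O((N\log N)^{1/3})$ units, provided that the $c_j$ are integers of modulus at most $N^3$.*

*Proof.* We use two devices. The step $H(r)=(2r-\frac12)^+-(2r-\frac32)^+$ is 0 for $r<\frac14$ and 1 for $r>\frac34$. The switch

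$$b*\xi=\bigl(\xi+(2b-1)\Lambda\bigr)^+-\Lambda b$$

equals $b\xi$ when $b\in\{0,1\}$ and $|\xi|<\Lambda$. No argument vanishes in these ranges. In each switch, $\Lambda$ is chosen large enough for its input.

(a) If $j<2^{l+1}$, the digit of weight $2^l$ is $b=H\bigl(p-(2^l-\frac12)t+\frac12\bigr)$. Replace $p$ by $p-2^l(b*t)$ and repeat.

(b) Let $L$ be a power of two with $\sqrt N\leqslant L<2\sqrt N$, and pad the table with zeros. Use (a), with $t=1$, to write $j=Lj'+j''$ with $0\leqslant j',j''<L$. The indicators $[j'=l]=H(j'-l+1)-H(j'-l)$, and those of $j''$, cost $O(L)$ units. So does

$$\sum_{l<L}\,[j'=l]*\Bigl(\sum_{l'<L}c_{Ll+l'}\,\bigl([j''=l']*\xi\bigr)\Bigr)=c_j\xi .$$

(c) By adding a constant to the table, and subtracting its product with $\xi$ afterwards, we may assume that the $c_j$ are nonnegative and have $\beta=O(\log N)$ binary digits, where $\beta\geqslant\log_2N$. Let $\lambda\geqslant1$ be a power of two within a factor of two of $\max\{1,(N/\beta^2)^{1/3}\}$. Pack the table into the numbers

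$$W_r=\sum_{l<\lambda}2^{\beta l}c_{\lambda r+l}.$$

Use (a) to write $j=\lambda r+l$, then (b) to obtain $W_r$, and then (a) to obtain its $\lambda\beta$ digits. The indicators of $l$ and $\lambda\beta$ switches select the digits of $c_j$, and $\beta$ further switches give $c_j\xi$. The total is $O(\sqrt{N/\lambda}+\lambda\beta)=O((N\log N)^{1/3})$. ∎

## 3. THE REALIZATION OF ADMISSIBLE DIAGRAMS

We can now prove the main result.

THEOREM 2. *A diagram is realized by a nondegenerate homotopy if and only if it is admissible. Moreover, there is an absolute constant $c_0$ with the following property. Let an admissible diagram have at most $N$ nodes and arcs in all, where $N\geqslant2$, and degeneracies at most $K$, where $K\geqslant1$. Then*

(a) *it is realized by a nondegenerate homotopy of any order $n\geqslant c_0(\sqrt N+K)$, and*

(b) *if its nodal values are integers of modulus at most $N$, it is so realized at any order $n\geqslant c_0\bigl((N\log N)^{1/3}+K\bigr)$.*

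If only the ordering of the nodal values matters, ties included, they may be replaced by their ranks, and (b) applies.

*Proof.* Necessity follows from Theorem 1 and Lemma 1. For sufficiency we construct a circuit $\Phi:\mathbb R^4\to\mathbb R^4$ for which the solutions of

$$\Phi(\mathbf y)=\vartheta\mathbf e,\qquad \mathbf y=(z,a,p,s)^T,\quad \mathbf e=(0,0,0,1)^T, \tag{3}$$

form a copy of the diagram. We then perturb $\Phi$ and eliminate $\mathbf y$.

An arc whose interval is the whole axis may be split at $\vartheta=0$ by a node of degeneracy 1. This at most triples $N$, so we assume that there are no such arcs. In (b) we may also assume $K\leqslant N$, since otherwise (b) follows from (a).

*Step 1. Numbering.* Give the $m\leqslant N$ nodes and arcs the *addresses* $1,3,\dots,2m-1$. By an *end* we mean a finite end of an arc; it *belongs* both to that arc and to its node. An end is *rising* if its arc lies above the value of its node, and *falling* otherwise.

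Number the $V\leqslant2N$ ends by $j=1,3,\dots,2V-1$, so that those at each node are consecutive. Since the valencies are even, the ends at node $i$ are the odd $j$ with $|j-c_i|<v_i$ for some even $c_i$, and the first of them is congruent to 1 modulo 4. (Take $c_i=0$ if $v_i=0$.) Put $\sigma_j=-1$ if $j\equiv1$, and $\sigma_j=1$ if $j\equiv3\pmod4$. The numbering can be chosen so that

(i) the two ends of a bounded arc have opposite signs $\sigma_j$, and

(ii) for each node $i$ there are $\tau_i=\pm1$ and an even $\mu_i\in[0,2V]$ such that $\tau_i(j-\mu_i)$ is positive at its rising ends and negative at its falling ones.

To see this, pair off the ends at each node so that at most one pair there is mixed, that is, contains both a rising and a falling end. These pairs form one matching on the ends, and the bounded arcs form another. The union of two matchings is bipartite, so the ends can be given signs that differ within every pair and on every bounded arc.

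At each node, list the pairs one after another, each with its negative end first. If there is a mixed pair, put before it the pairs having the direction of its negative end, and put the other pairs after it. If there is none, put the falling pairs first. This gives (i) and (ii).

*Step 2. A copy of the diagram.* Let $\delta>0$. To each address $i$ we attach two functions of $(p,t)$. For a node, put

$$\varphi_i=S_{k_i-1}\bigl(|p-c_it|-(v_i-2^{k_i-1})t,\;t\bigr),\qquad \psi_i=\vartheta_i+\delta\tau_i(p-\mu_it). \tag{4}$$

For a bounded arc with rising end $j$ and falling end $j'$, let $\vartheta_i$ be the midpoint of its interval, let $c_i=(j+j')/2$, and put

$$\varphi_i=\sigma_{\max(j,j')}\bigl(|p-c_it|-\tfrac12|j-j'|\,t\bigr),\qquad \psi_i=\vartheta_i+\delta\operatorname{sgn}(j'-j)\,(p-c_it). \tag{5}$$

For an unbounded arc with end $j$, put

$$\varphi_i=\sigma_j(p-jt),\qquad \psi_i=\vartheta_i\mp\delta t,\qquad \vartheta_i=\pm W. \tag{6}$$

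Here $W$ is one more than the largest modulus of a nodal value, and the upper signs apply if $j$ is rising.

In (4) and (5), the zeros of $\varphi_i$ are the origin and the half lines $p=jt$, $t>0$, for the ends $j$ belonging to $i$. This is evident for (5), and for (4) with $k_i=1$, where $v_i=2$. If $k_i\geqslant2$, Lemma 3 shows that the origin is the only zero with $t\leqslant0$. For $t>0$ it shows that $\varphi_i=0$ exactly when $|p-c_it|/t$ is an odd integer between $v_i-2^{k_i}$ and $v_i$. Since $v_i\leqslant2^{k_i}$, these are the half lines stated.

In (4), the slope in $p$ alternates from one zero to the next and is positive at the last. Hence, in all three cases,

$$\varphi_i(p,t)=\sigma_j(p-jt)\quad\text{if } j\text{ belongs to } i\text{ and }|p-jt|<t. \tag{7}$$

From now on let $t=\min(s,10-s)$. For each end $j$, let $a_j(s)$ be the address of its node when $s\leqslant4$ and that of its arc when $s\geqslant6$. On the same ranges let $\chi_j(s)=\psi_{a_j(s)}(jt,t)$. Extend both functions to $[4,6]$ by linear interpolation.

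Choose $\delta$ so that $24N\delta<|\vartheta_i-\vartheta_{i'}|$ whenever node $i$ is attached to arc $i'$. In case (b), take $\delta=1/(100N)$. The function $\chi_j$ changes by at most $16N\delta$ on $[0,4]$ and by at most $8N\delta$ on $[6,10]$. Thus all three of its slopes are positive if $j$ is rising, and all are negative if $j$ is falling.

Define the *wire* of $j$ to be the curve

$$\bigl(0,\ a_j(s),\ jt,\ s\bigr),\qquad 0\leqslant s\leqslant10,$$

continued to $s=11$ if the arc is unbounded. Assign the value $\vartheta=\chi_j(s)$ to its points. Let $Z_0$ consist of the wires together with the points $\mathbf y_i=(0,i,0,0)$, of value $\vartheta_i$, one for each node.

Two wires can meet only at $s=0$, when they have the same node, or at $s=10$, when they have the same arc. So $Z_0$ is a copy of the diagram with the correct values of $\vartheta$, except that the unbounded arcs are cut off at $\vartheta=\pm(W+\delta)$. It lies in the box

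$$\mathcal B:\qquad |z|\leqslant1,\quad |a|\leqslant30N,\quad |p|\leqslant30N,\quad -1\leqslant s\leqslant11,$$

and meets the boundary only in the interior of the face $s=11$.

*Step 3. A circuit for $Z_0$.* We use two blocks, which read their addresses from different coordinates.

Block A recovers an address $i$ from $a$ when $|a-i|<\frac14$, and computes

$$(A_1,A_2,A_3)=\bigl(a-i,\ \varphi_i(p,t),\ \psi_i(p,t)\bigr).$$

The coefficients of $\psi_i$ are tabulated by Lemma 4. To obtain $\varphi_i$, put $k_i=1$ for all arcs and $c_i=0$ for unbounded ones. Tabulate $k_i$ and compute $b_l=H(k_i-l)$ for $1\leqslant l<K$. Then $\varphi_i=S_{k_i-1}(r,t)$, where $r$ is the sum of a tabulated linear combination of $|p-c_it|$, $p$, and $t$ and of

$$\sum_l2^{l-1}(b_l*t)=(2^{k_i-1}-1)t.$$

Now apply, for $l=K-1,\dots,1$ and a large constant $\Lambda$, the substitution

$$r\leftarrow|r+\Lambda(1-b_l)|-\Lambda(1-b_l)-2^{l-1}(b_l*t).$$

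If $l<k_i$, this is a fold. Otherwise it leaves $r$ unchanged and has a positive argument. Thus, on $\mathcal B$ and for $|a-i|<\frac14$, only $k_i$ units of block A can have zero argument: the one computing $|p-c_it|$ and the $k_i-1$ folds. All of these arguments vanish when $p=t=0$.

Block B recovers an end $j$ from $(p,t)$ when $t\geqslant1$ and $|p-jt|<\frac14$, and computes

$$(B_1,B_2,B_3)=\bigl(a-a_j(s),\ \sigma_j(p-jt),\ \chi_j(s)\bigr).$$

Here $a_j$ and $\chi_j$ are tabulated combinations of $1$, $s$, $(s-4)^+$, and $(s-6)^+$.

At other inputs the blocks give values of no significance, and we exclude these with a filter. Tabulate $\omega_i=-1$ for nodes and $\omega_i=1$ for arcs, and put

$$g_A=\min\bigl\{\tfrac18-D_m(a,1),\ \omega_i(s-5)\bigr\},\qquad g_B=\tfrac18-\max\bigl\{D_V(p,t),\ |B_1|\bigr\},$$

$$g=\min\bigl\{\max(g_A,\,t-\tfrac72),\ \max(g_B,\,\tfrac32-t)\bigr\}.$$

On $Z_0$ we have $g_A=\frac18$ when $t\leqslant\frac72$, and $g_B=\frac18$ when $t\geqslant\frac32$. Hence $g>0$ on $Z_0$.

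To pass from one block to the other, let $\pi(r)=\gamma r^++\Lambda'(r-\frac14)^+$. Here $\Lambda'/4$ exceeds every $|A_l-B_l|$ on $\mathcal B$, and $\gamma>0$ will be fixed in Step 4. Define

$$F_l=\max\bigl\{A_l-\pi(t-\tfrac52),\ B_l-\pi(\tfrac52-t)\bigr\},\qquad \Psi=\bigl(\min(z,g),\,F_1,\,F_2,\,F_3\bigr)^T.$$

On $\mathcal B$, the first term of the maximum is strictly the larger for $t\leqslant2$, and then $F_l=A_l$. Similarly the second is strictly the larger, and $F_l=B_l$, for $t\geqslant3$. Wherever $A_l=B_l$, their common value is $F_l$. It follows that $\Psi=\vartheta\mathbf e$ on $Z_0$.

Conversely, suppose that $\mathbf y\in\mathcal B$ and that $\Psi(\mathbf y)$ is a multiple of $\mathbf e$. Then $g\geqslant0$ and $F_1=F_2=0$, and there are three cases.

1. If $t\leqslant2$, then $g_A\geqslant0$. So $a$ is within $\frac18$ of an address $i$, which is a node if $s<5$ and an arc if $s>5$. The equations give $a=i$ and $\varphi_i(p,t)=0$.
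2. If $t\geqslant3$, then $g_B\geqslant0$. So $p$ is within $\frac18$ of $jt$ for some end $j$, and the equations give $p=jt$ and $a=a_j(s)$.
3. If $2<t<3$, then both $g_A$ and $g_B$ are nonnegative. The addresses $i$ and $a_j(s)$ are both within $\frac18$ of $a$, so they are equal. By (7), $A_1=B_1$ and $A_2=B_2$, and again $p=jt$ and $a=a_j(s)$.

In each case $(0,a,p,s)\in Z_0$. Therefore $g>0$, and so $z=0$. The solutions of $\Psi=\vartheta\mathbf e$ in $\mathcal B$ are thus exactly the points of $Z_0$.

*Step 4. Regularity and extension beyond the box.* We show that every point of $Z_0$ other than the $\mathbf y_i$ is regular for $\Psi$. Since $g>0=z$, the first row of every formal Jacobian there is $(1,0,0,0)$.

If $t>\frac52$, only block B affects the remaining rows. Every formal Jacobian is upper triangular with diagonal $(1,1,\sigma_j,\chi')$, where $\chi'$ is one of the slopes of $\chi_j$. These slopes have a common sign, so the point is regular.

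If $t<\frac52$, only block A matters. Except at the point $s=10$ of a bounded arc, there is a single formal Jacobian. Its first three rows are the gradients of $z$, $a$, and $\sigma_j(p-jt)$, and its last row has a nonzero product with the tangent to the wire. It is therefore nonsingular. At the excepted point, use $p-c_it$ and $t$ as coordinates in place of $p$ and $s$. By (5), the convex combinations of the formal Jacobians of $(\varphi_i,\psi_i)$ are

$$\begin{bmatrix}\lambda&\pm\frac12|j-j'|\\ \pm\delta&0\end{bmatrix},\qquad |\lambda|\leqslant1,$$

with the two signs fixed, and these are nonsingular.

There remain finitely many points with $t=\frac52$. At each, the formal gradient of $F_l$ is within $\gamma$ of $\nabla A_l$ or $\nabla B_l$. We have $\nabla A_l=\nabla B_l$ for $l=1,2$, while $\nabla A_3$ and $\nabla B_3$ have the same nonzero product with the tangent. These points are therefore regular for small $\gamma$, and we fix such a $\gamma$.

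Next compute, taking the maxima from left to right,

$$\nu(\mathbf y)=\max\Bigl\{\frac a{30N},\,\frac{-a}{30N},\,\frac p{30N},\,\frac{-p}{30N},\,z,\,-z,\,-s,\,\frac s{11}\Bigr\},\qquad \kappa=\max(1,\nu),$$

so that $\mathcal B=\{\nu\leqslant1\}$. Multiply every constant term in the circuit for $\Psi$ by $\kappa$. This gives a circuit for

$$\Phi(\mathbf y)=\kappa\,\Psi(\mathbf y/\kappa).$$

The solution set $Z$ of (3) consists of $Z_0$ and the rays $\{\lambda\mathbf y_0:\lambda\geqslant1\}$, where $\mathbf y_0$ runs over the points of $Z_0$ with $s=11$. If $\mathbf y_0$ has the value $\vartheta_0=\pm(W+\delta)$, then $\lambda\mathbf y_0$ has the value $\lambda\vartheta_0$. Hence $Z$ is a copy of the whole diagram.

Points inside $\mathcal B$ keep their formal Jacobians. Let $\mathbf J$ be that of $\Psi$ at $\mathbf y_0$. At any point of the ray, the convex combinations of the formal Jacobians of $\Phi$ have the form

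$$\mathbf J+\frac\mu{11}(\vartheta_0\mathbf e-\mathbf J\mathbf y_0)\mathbf e^T,\qquad 0\leqslant\mu\leqslant1,$$

with determinant

$$\Bigl(1-\mu+\frac{\mu\vartheta_0}{11}\,\mathbf e^T\mathbf J^{-1}\mathbf e\Bigr)\det\mathbf J .$$

Now $\mathbf e^T\mathbf J^{-1}\mathbf e$ is $ds/d\vartheta$ along the wire, which has the sign of $\vartheta_0$, so the determinant is not zero. Thus every point of $Z$ other than the $\mathbf y_i$ is regular for $\Phi$, and has $s>0$.

The circuit uses a bounded number of tables of length $O(N)$, and $O(\log N+K)$ other units. In case (b), every tabulated number is an integer multiple of $\delta/2$ and has modulus $O(N)$. Lemma 4(c) then applies after scaling, with $N$ replaced by a constant multiple. The number of units is therefore within the bound claimed in (a) or (b). We append unused units until there are exactly $n$.

*Step 5. Perturbations that preserve the graph.* Call a unit *free* if it belongs neither to block A nor to the computation of $\nu$ and $\kappa$. Obtain $\Phi'$ from $\Phi$ by adding

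- $\varepsilon\mathbf y$ to the output,
- $\eta_ls$ to the argument of every unit $l$, and
- $\zeta_l\kappa$ to the argument of every free unit $l$.

We claim that, for all sufficiently small $(\varepsilon,\boldsymbol\eta,\boldsymbol\zeta)$, the solution set $Z'$ of $\Phi'(\mathbf y)=\vartheta\mathbf e$ is again a copy of the diagram, with the same values of $\vartheta$.

At $\mathbf y_i$, the final units in $\kappa$, $t$, $\min(z,g)$, and each $F_l$ have negative arguments, as do the units of $\pi(t-\frac52)$. This persists on a ball $U_i$ of radius $2\rho$ about $\mathbf y_i$, for some $\rho>0$ and all small perturbations. On $U_i$, therefore, $\Phi'=(z,A_1,A_2,A_3)^T+\varepsilon\mathbf y$, where block A is altered only by the terms $\eta_ls$. We take $\rho$ small enough that the balls are disjoint and that all but the $k_i$ special units of block A have arguments of fixed, nonzero sign on $U_i$.

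Put

$$\mathbf y_i'=\bigl(0,\ i/(1+\varepsilon),\ 0,\ 0\bigr).$$

The terms $\eta_ls$ vanish at this point. Hence the $k_i$ special arguments vanish there, and $\Phi'(\mathbf y_i')=\vartheta_i\mathbf e$ exactly. The other units of block A act linearly on $U_i$, so

$$\Phi'-\vartheta_i\mathbf e\ \text{ is a positively homogeneous function of }\mathbf y-\mathbf y_i'\text{ on }U_i. \tag{8}$$

Where $\nu\geqslant2$, the perturbed $\kappa$ is positively homogeneous in $\mathbf y$, and so

$$\Phi'\ \text{ is positively homogeneous on }\{\nu\geqslant2\}. \tag{9}$$

Let $Y$ be the compact set of points with $\nu\leqslant3$ whose distance from every $\mathbf y_i$ is at least $\rho$. For each arc $E$ of the diagram, let $\mathbf y_E(\vartheta)$ parametrize its copy in $Z$. Choose a compact subinterval $I_E$ of its interval so large that, outside the interior of $I_E$, the point $\mathbf y_E(\vartheta)$ is at distance less than $\rho$ from the appropriate node (at a finite end) or has $\nu>3$ (at an infinite end). Use the same $I_E$ for arcs having the same interval.

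By Lemma 2 and compactness, there is a fixed radius such that $\Phi$ and all sufficiently close $\Phi'$ are injective on the ball of that radius about each $\mathbf y_E(\vartheta)$, $\vartheta\in I_E$. An injective continuous map has local degree $\pm1$, and degree is unchanged by small perturbations. So each ball contains exactly one solution $\mathbf y_E'(\vartheta)$ of $\Phi'=\vartheta\mathbf e$. The same argument on smaller balls shows that $\mathbf y_E'\to\mathbf y_E$ uniformly as the perturbation tends to zero, and uniqueness shows that $\mathbf y_E'$ is continuous.

Using (8) and (9), extend $\mathbf y_E'$ to the whole interval of $E$, by a segment towards $\mathbf y_i'$ at a finite end and by a ray at an infinite end. We obtain a continuous map of the diagram into $Z'$ that preserves $\vartheta$. It remains to show that this map is bijective.

Let $Z''$ be $Z'$ with the points $\mathbf y_i'$ removed. For small perturbations, every point of $Z'\cap Y$ is as close as we please to $Z\cap Y$. It therefore lies on one of the curves $\mathbf y_E'$, and $\Phi'$ is injective near it. By (8) and (9), every other point of $Z''$ is joined to $Z'\cap Y$ by a radial segment in $Z''$, and dilation shows that $\Phi'$ is injective near that point too.

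Local injectivity implies that each curve $\mathbf y_E'$ is open in $Z''$. It is also closed in $Z''$ and connected, so it is a component. Every component meets $Y$ and is thus one of these curves. Different arcs give different curves, since either their intervals differ or the curves are close to disjoint compact curves on $I_E$. The map is therefore bijective. It is proper because it preserves $\vartheta$, and so it is a homeomorphism. This proves the claim. The radial segments also show that $s>0$ throughout $Z''$.

*Step 6. The complementarity problem.* Write the perturbed circuit as

$$\mathbf x=\mathbf u^+,\qquad \mathbf u=(\mathbf P+\boldsymbol\eta\mathbf e^T)\mathbf y+\mathbf L\mathbf x+\mathbf f,\qquad \Phi'=(\mathbf Q+\varepsilon\mathbf I)\mathbf y+\mathbf R\mathbf x+\mathbf c .$$

Here $\mathbf L$ is strictly lower triangular, and $\mathbf L$ and $\mathbf f$ depend affinely on $\boldsymbol\zeta$. For all but finitely many $\varepsilon$, the equation $\Phi'=\vartheta\mathbf e$ is equivalent to

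$$\mathbf y=(\mathbf Q+\varepsilon\mathbf I)^{-1}(\vartheta\mathbf e-\mathbf R\mathbf x-\mathbf c). \tag{10}$$

Put $\mathbf w=\mathbf x-\mathbf u$. Then $\mathbf x=\mathbf u^+$ says precisely that $\mathbf x$ and $\mathbf w$ are nonnegative and complementary. With $\mathbf T=(\mathbf P+\boldsymbol\eta\mathbf e^T)(\mathbf Q+\varepsilon\mathbf I)^{-1}$, substitution gives $\mathbf w=\mathbf M\mathbf x+\mathbf q+\vartheta\mathbf d$, where

$$\mathbf M=\mathbf I-\mathbf L+\mathbf T\mathbf R,\qquad \mathbf q=\mathbf T\mathbf c-\mathbf f,\qquad \mathbf d=-\mathbf T\mathbf e .$$

Thus (10) is a homeomorphism, preserving $\vartheta$, from the solutions of this homotopy onto $Z'$. The degenerate indices of a solution are the units with zero argument. We finish by showing that each of the three remaining requirements fails only on a set of parameters of measure zero.

First, the homotopy must be nondegenerate. The principal minors of $\mathbf M$ and the elements of $\mathbf M_{\alpha\alpha}^{-1}\mathbf d_\alpha$ are rational functions of $(\varepsilon,\boldsymbol\eta,\boldsymbol\zeta)$. As $\varepsilon\to\infty$,

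$$\mathbf M\to\mathbf I-\mathbf L,\qquad \varepsilon\mathbf d\to-(\mathbf P\mathbf e+\boldsymbol\eta).$$

All principal minors of $\mathbf I-\mathbf L$ equal 1, so the limiting problem is nondegenerate for almost every $\boldsymbol\eta$. None of the rational functions is therefore identically zero, and each vanishes only on a null set.

Second, the degeneracy at $\mathbf y_i'$ must be exactly $k_i$. Block A contributes $k_i$. The units computing $\nu$ and $\kappa$ all have negative arguments there, since $0<a<30N$ and $z=p=s=0$. The argument of a free unit $l$ is $\zeta_l$ plus a quantity independent of $\zeta_l$, so it vanishes only on a null set.

Third, no point of $Z''$ may have two zero arguments. Fix $\varepsilon$ and $\boldsymbol\zeta$. Equation (10), with $\mathbf x=\mathbf u^+$, determines $\mathbf y$ from $(\mathbf u,\vartheta)$. Since $s>0$ on $Z''$, we then have

$$\boldsymbol\eta=(\mathbf u-\mathbf P\mathbf y-\mathbf L\mathbf u^+-\mathbf f)/s .$$

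If two specified elements of $\mathbf u$ vanish, this expresses $\boldsymbol\eta\in\mathbb R^n$ as a locally Lipschitz function of $n-1$ variables. Such $\boldsymbol\eta$ form a null set.

Any sufficiently small choice of parameters outside these null sets gives the required realization. ∎

## 4. NUMBERS OF SOLUTIONS AND NUMBERS OF GRAPHS

Our first application turns the parity statement of [2, Theorem 8] into an exact one.

THEOREM 3. *Let $k\geqslant1$ and $m_+,m_-\geqslant0$ be integers. There is a nondegenerate $\mathrm{LCP}(\mathbf h,\mathbf G)$ of order $k$ with $m_+$ solutions, for which $\mathrm{LCP}(-\mathbf h,\mathbf G)$ has $m_-$ solutions, if and only if $m_++m_-$ is even, is at most $2^k$, and equals 2 when $k=1$.*

*Proof.* For necessity, apply Theorem 1 and Lemma 1 to the node $(\mathbf 0,0)$ of $\mathrm{LCP}(\vartheta\mathbf h,\mathbf G)$. For sufficiency, realize the diagram that has one node, of degeneracy $k$, with $m_+$ unbounded arcs above it and $m_-$ below. Its auxiliary problems are as required. ∎

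Likewise, when the order is unrestricted, parity is the only relation between the numbers of solutions along a homotopy.

COROLLARY (of Theorem 2). *Let $\vartheta_1<\dots<\vartheta_r$ divide the real axis into $r+1$ open intervals, and let $m_0,\dots,m_r$ be nonnegative integers of equal parity. Some nondegenerate homotopy has exactly $m_l$ solutions at every point of the $l$th interval, for $0\leqslant l\leqslant r$.*

*Proof.* Place one node, of sufficiently large degeneracy, at each $\vartheta_l$, and $m_l$ arcs over the $l$th interval. This diagram is admissible. ∎

Lemke's algorithm uses a positive $\mathbf d$ and starts on the ray on which $\mathbf x=\mathbf 0$ and $\vartheta$ is large. The existence of this ray is the only further restriction.

THEOREM 4. *A diagram is realized by a nondegenerate homotopy with $\mathbf d=(1,\dots,1)^T$ if and only if it is admissible and has an arc that is unbounded above. Any such arc may be made to contain the starting ray, and the bounds on the order in Theorem 2 remain valid.*

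*Proof.* Necessity is clear. Conversely, take a realization from Theorem 2. For large $\vartheta$, the chosen arc is given by one matrix $\mathbf C_\alpha$, and (2) forces $\mathbf C_\alpha^{-1}\mathbf d>\mathbf 0$. Multiply $\mathbf w-\mathbf M\mathbf x=\mathbf q+\vartheta\mathbf d$ by $\mathbf C_\alpha^{-1}$, and exchange the names of $x_i$ and $w_i$ for $i\in\alpha$. Then scale the equations and the new $w_i$ by positive factors so that $\mathbf d$ becomes the vector of ones. These operations preserve (2), the graph, and the degeneracies. ∎

We next show that the bounds in Theorem 2 cannot be improved. We need the following consequence of Warren's theorem [18], given in [7]: if $\mu\geqslant\lambda$, then $\mu$ real polynomials of degree at most $\Delta$ in $\lambda$ variables take at most $(8e\Delta\mu/\lambda)^\lambda$ sign patterns in $\{-,0,+\}^\mu$.

THEOREM 5. *As $n\to\infty$, the number of homeomorphism types of solution graphs of nondegenerate homotopies of order $n$ is $2^{\Theta(n^3)}$.*

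*Proof.* By Cramer's rule, the $i$th element of $\mathbf C_\alpha^{-1}(\mathbf q+\vartheta\mathbf d)$ is

$$(P_{\alpha i}+\vartheta Q_{\alpha i})/\det\mathbf C_\alpha . \tag{11}$$

Here $P_{\alpha i}$ and $Q_{\alpha i}$ are integer polynomials of degree at most $n$ in the $n^2+2n$ elements of $\mathbf M$, $\mathbf q$, and $\mathbf d$, and $Q_{\alpha i}\neq0$ by (2). Consider the signs of

$$\det\mathbf C_\alpha,\qquad Q_{\alpha i},\qquad P_{\alpha i}Q_{\alpha l}-P_{\alpha l}Q_{\alpha i}.$$

For each $\alpha$, these determine the signs of the slopes of the functions (11) and the order of their zeros. They therefore determine whether $\alpha$ gives an arc, the supports of $\mathbf x$ and $\mathbf w$ at each node that $\alpha$ gives, and which of these nodes are ends of the arc. By (2), a node is determined by its two supports. Hence the signs determine the graph. There are at most $2^n(n+1)^2$ polynomials, of degree at most $2n$, and so there are $2^{O(n^3)}$ types.

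For the lower bound, take $r$ nodes of value 0 and $r$ of value 1, each of degeneracy 2 and with four labeled ends. Join the lower ends to the upper ones by any of the $(4r)!$ bijections. This gives a family $\mathcal F_r$ of admissible diagrams with $N=6r$.

Since all valencies are 4, a homeomorphism between two members induces a permutation of the ends that respects their grouping into nodes and carries one set of arcs to the other. There are $(2r)!\,24^{2r}$ permutations respecting the grouping. Thus $\mathcal F_r$ contains at least

$$\frac{(4r)!}{(2r)!\,24^{2r}}\geqslant\Bigl(\frac r{12}\Bigr)^{2r} \tag{12}$$

homeomorphism types. By Theorem 2(b), all occur at order $n$ when $r=\lfloor cn^3/\log n\rfloor$, where $c>0$ is a sufficiently small constant and $n$ is large. Then (12) is $2^{\Omega(n^3)}$. ∎

THEOREM 6. *Let $N=6r\to\infty$. Among the admissible diagrams with $N$ nodes and arcs and all degeneracies equal to 2,*

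(a) *there is one whose every realization by a nondegenerate homotopy has order $\Omega(\sqrt N)$, and*

(b) *there is one with nodal values 0 and 1 that is homeomorphic to the solution graph of a nondegenerate homotopy only if the order is $\Omega((N\log N)^{1/3})$.*

*Proof.* For (a), take a member of $\mathcal F_r$ and alter its $2r$ nodal values slightly, so that they are algebraically independent over the rationals. By (11), all nodal values of a homotopy lie in the field generated by its $n^2+2n$ data. Comparing transcendence degrees gives $n^2+2n\geqslant2r$.

For (b), suppose that every type in $\mathcal F_r$ occurs at some order not exceeding $n$. By (12) and the upper bound in Theorem 5, $(r/12)^{2r}\leqslant2^{O(n^3)}$, whence $n^3=\Omega(r\log r)$. ∎

The term $K$ in Theorem 2 is also needed, because no degeneracy can exceed the order.

## 5. CONCLUSIONS AND FURTHER OUTLOOK

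Under Broyden's hypothesis, and up to subdivision of arcs, the solution graphs of complementarity homotopies are exactly the admissible diagrams. Isolated nodes, closed loops, and nodes of high valency can be combined at will, at prescribed values of $\vartheta$. A node of even valency $v\geqslant2$ needs only $\lceil\log_2v\rceil$ degenerate indices, however its arcs are divided between the two directions. By Theorem 4, the shape of the component on which Lemke's algorithm starts places no restriction on the shapes of the components that it cannot reach.

Several questions remain. We have not determined the constants in Theorems 2 and 5, nor the least number of additional nodes that a realization requires. Each arc also carries an index, the sign of $\det\mathbf M_{\alpha\alpha}$, and we have not attempted to prescribe these indices together with the degeneracies. Finally, the construction does not place $\mathbf M$ in any of the usual special classes. It would be of interest to know which diagrams remain possible when $\mathbf M$ is required to be symmetric or copositive.
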